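# On the Price of Label Privacy: Information Complexity and Metric Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Label differential privacy publishes every feature vector, so every user suffers a privacy loss that grows with the quality of the best classifier. We determine how much of this loss is unavoidable when users may randomize their whole records and interact. We show that the total expected privacy loss needed for any statistical task is at least its information complexity as a two-party problem between the positive and the negative class. For a broad family of finite models, including Gaussian ones, the two quantities agree up to an additive logarithmic term. We then characterize learning for every class of densities bounded above and below. Up to constants, the number of users needed at expected loss $\epsilon$ per user is the non-private sample complexity plus the metric entropy divided by $\epsilon$. For Hölder-smooth classification with excess risk $\alpha$, privacy costs only a constant factor in sample size exactly when $\epsilon\gtrsim\alpha^2$.

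## 1 Introduction

Local differential privacy (DP) lets an analyst learn from users who trust no curator, but it is expensive in high dimension. Label DP avoids this expense by randomizing the label and publishing the features. Busa-Fekete, Muñoz Medina, Syed and Vassilvitskii [9] measured what this does to an adversary's odds on the true label. They found that a user's expected privacy loss is governed by the Jeffreys divergence between the two classes, so it is small only when no good classifier exists.

Their analysis concerns one mechanism, and it leaves a basic question open. Is this loss the price of learning, or only the price of publishing features? We keep their definition of privacy loss and minimize it over all local protocols.

An example shows what is possible. Suppose the analyst has a guess $q$ for the feature distribution of the positive class. Each positive user reports her features with probability $1/2$ and a sample from $q$ otherwise. Each negative user reports a sample from $q$. If the guess is right, a report is independent of the label, even when the classes are perfectly separable. If the guess is wrong, reports leak labels, but they correct the guess at the same rate. The total leakage is therefore limited by how much there is to learn, and not by the number of users.

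We turn this observation into matching upper and lower bounds. We first show that the total privacy loss of any protocol is at least the information that it exchanges between the two classes (Theorem 1). We then prove converses, which identify the least privacy loss of a task with its two-party information complexity (Theorem 2). Next, we show that for learning a bounded class of densities, one protocol attains both the least total loss and the non-private sample size, up to constants (Theorem 3). Finally, we derive tight bounds for smooth classification and for estimating the Jeffreys divergence itself.

Work on label inference attacks [8, 19] measures leakage beyond what public features already reveal. Our criterion counts the features too, as do Pufferfish privacy [15], robust local DP [16] and Bayesian coordinate DP [1]. The closest mechanism is that of [10], which replaces some examples by synthetic ones and does well if the generator is realistic. Decoy answers go back to unrelated-question surveys [12]. We learn the generator from the private reports, using the Bayesian mixture argument of Yang and Barron [20].

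The closest structural result is due to Joseph, Mao and Roth [13]. When each user holds a copy of Alice's or Bob's input, they show that communication complexity determines the sample complexity of sequential local DP. We borrow their assignment of users to players. Here a user holds only one sample, and only her side is secret. McGregor et al. [17] earlier bounded information cost through two-party DP. We also use the product structure of transcripts [2] and the decomposition of a signal into a random walk [6].

## 2 Privacy in interactive protocols

There are $n$ users with i.i.d. examples $(X_i,Y_i)\in\mathcal X\times\{0,1\}$. The prior $p=\mathbf P(Y=1)\in(0,1)$ is known, and $\kappa=\min\{p,1-p\}$. The law $P_y$ of $X$ given $Y=y$ is unknown to the analyst. All spaces are standard Borel and logarithms are natural.

A *protocol* runs for a bounded number of steps. At each step, the transcript so far either calls for a public coin or selects a user. That user posts a message computed from her example, her private coins and the transcript. The output is a function of the final transcript $Z$, which includes the public coins. A protocol is *sequential* if no user posts twice. The adversary sees $Z$ and knows $p$, $P_0$ and $P_1$.

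**Definition 1** (following [9]). *The privacy loss of user $i$ is*
$$\nu_i=\left[\log\frac{\mathbf P(Y_i=y\mid Z)}{\mathbf P(Y_i=1-y\mid Z)}-\log\frac{\mathbf P(Y_i=y)}{\mathbf P(Y_i=1-y)}\right]_{y=Y_i}.$$
*The total loss of the protocol is $\mathcal L(P_0,P_1)=\sum_i\mathbf E[\nu_i]$.*

If $R^y$ is the law of $Z$ given $Y_i=y$, Bayes' rule gives
$$\mathbf E[\nu_i]=p\,\mathrm{KL}(R^1\|R^0)+(1-p)\,\mathrm{KL}(R^0\|R^1).\tag{1}$$
For $p=1/2$, any protocol that publishes the features therefore has $\mathcal L\ge nJ/2$. Here $J=\mathrm{KL}(P_0\|P_1)+\mathrm{KL}(P_1\|P_0)$ is the Jeffreys divergence.

Our starting point is an identity for the sum of the losses. Let $\mathbf Y=(Y_1,\dots,Y_n)$, and let $M_{\mathbf y}$ be the law of $Z$ given $\mathbf Y=\mathbf y$.

**Lemma 1.** *For every protocol,*
$$\mathcal L(P_0,P_1)=\mathbf E_{\mathbf Y}\big[\mathrm{KL}(M_{\mathbf Y}\|M_{0\cdots0})+\mathrm{KL}(M_{\mathbf Y}\|M_{1\cdots1})\big].$$

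The law $M_{0\cdots0}$ can be computed without knowing $P_1$. The first term is thus the error of a prediction made from $P_0$ alone, and the second is symmetric. This yields a lower bound that needs no assumption on the model or on the amount of interaction.

**Theorem 1.** *For every protocol and every finitely supported prior on the pair $(P_0,P_1)$,*
$$\mathbf E[\mathcal L(P_0,P_1)]\ \ge\ I(P_1;Z,\mathbf Y\mid P_0)+I(P_0;Z,\mathbf Y\mid P_1).$$

All proofs are in the appendices.

## 3 Privacy loss of arbitrary tasks

A *task* consists of finite families $(P_{0,a})_{a\in\mathcal A}$ and $(P_{1,b})_{b\in\mathcal B}$, together with a set of acceptable outputs for each pair $(a,b)$. In this section, messages, public coins and outputs take finitely many values.

**Definition 2.** *The privacy cost $L(\delta)$ of a task is the infimum of $\max_{a,b}\mathcal L(P_{0,a},P_{1,b})$ over protocols, with any number of users, that err with probability at most $\delta$ on every pair.*

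Adding silent users and ordering all users by a public random permutation spreads the expected loss evenly. Hence, as $\epsilon\to0$, the number of users needed at expected loss $\epsilon$ each is $(L(\delta)+o(1))/\epsilon$.

The same task defines a two-party problem in which Alice is given $a$ and Bob is given $b$. Its *information complexity* [5] and *external information complexity* are
$$\mathrm{IC}(\delta)=\inf_\pi\max_\mu\big[I(b;\Pi\mid a)+I(a;\Pi\mid b)\big],\qquad \mathrm{IC}^{\rm ext}(\delta)=\inf_\pi\max_\mu I(a,b;\Pi).$$
Here $\pi$ ranges over two-party protocols with worst-case error at most $\delta$, and $\mu$ over priors on $(a,b)$. The transcript $\Pi$ includes the public coins and determines the output. Both quantities are at most the randomized communication complexity.

**Definition 3.** *A finite family $(P_c)$ is anchored if, for every $c$ and every $\xi>0$, some set $S$ satisfies $P_c(S)>0$ and $P_{c'}(S)\le\xi P_c(S)$ for all $c'\ne c$.*

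Conditions of this kind are used in learning with label noise [4]. The sets $S$ may be very rare. For example, identity-covariance Gaussians with distinct means of equal norm are anchored, however close the means are (Appendix D). An anchored family is linearly independent, because the matrix $P_{c'}(S_c)/P_c(S_c)$ can be made arbitrarily close to the identity.

**Theorem 2.** *Fix a task, let $\delta,\gamma\in(0,1)$, and let $s=|\mathcal A|+|\mathcal B|$.*

*(a) We always have $L(\delta)\ge\mathrm{IC}(\delta)$.*

*(b) If each of the two families is anchored, then*
$$L(\delta+\gamma)\le\mathrm{IC}(\delta)+2\log\frac{\log 2s}{\gamma}+O(1/\kappa).$$

*(c) If each of the two families is linearly independent, then $L(\delta+\gamma)\le\kappa^{-2}\,\mathrm{IC}^{\rm ext}(\delta)$. This holds even if we allow only sequential protocols in which each message is one $\gamma$-locally differentially private bit.*

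For parameters described by $k$ bits, the additive term in (b) is $O(\log k)$ at fixed $\gamma$ and $\kappa$. None of the bounds depends on the divergence between the classes.

The protocol for (b) obtains the exact leading constant by exposing two randomly chosen users. The protocol for (c) exposes nobody. The proofs apply unchanged when loss and error are averaged over a fixed prior. If $a$ and $b$ are independent under that prior, the two information costs coincide. Parts (a) and (c) then match up to the slack $\gamma$ and a factor $\kappa^{-2}$, which is 4 for balanced labels.

Two limitations remain. For families that are not anchored, we do not locate $L$ between the two information complexities, which can be far apart [7]. Theorem 2 also does not control the number of users. The next section does so for learning.

## 4 Privacy loss of learning

Let $\mathcal F$ be any class of densities with values in $[1/B,B]$, relative to a reference probability measure with $L_2$ norm $\|\cdot\|$. Suppose $P_0$ and $P_1$ have densities $f_0,f_1\in\mathcal F$. The *metric entropy* $H(\alpha)$ is the logarithm of the largest size of a subset of $\mathcal F$ whose pairwise distances exceed $\alpha$.

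**Definition 4.** *A protocol is $\alpha$-accurate if, for all $f_0,f_1\in\mathcal F$, it estimates both densities within distance $\alpha$ with probability at least $0.9$. Let $n(\alpha,\epsilon)$ be the least number of users of an $\alpha$-accurate protocol with $\mathbf E[\nu_i]\le\epsilon$ for all $i,f_0,f_1$. Let $n_0(\alpha)=n(\alpha,\infty)$ be the non-private sample complexity.*

**Theorem 3.** *There is a constant $C$, depending only on $B$ and $\kappa$, such that for every $\mathcal F$ and all $\alpha,\epsilon>0$,*
$$\max\Big\{n_0(\alpha),\ \frac{0.4\,H(2\alpha)}{\epsilon}\Big\}\ \le\ n(\alpha,\epsilon)\ \le\ C\Big(n_0(\alpha/10)+\frac{H(\alpha/5)}{\epsilon}\Big).$$
*More precisely, every $\alpha$-accurate protocol has worst-case total loss at least $0.4H(2\alpha)$. For every $n\ge Cn_0(\alpha/10)$, there is a sequential $\alpha$-accurate protocol with $n$ users such that, for all $f_0,f_1\in\mathcal F$,*
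$$\mathcal L\le CH(\alpha/5)\qquad\text{and}\qquad\max_i|\nu_i|\le C\sqrt{n_0(\alpha/10)/n}\quad\text{almost surely.}$$

The cost of privacy is therefore added to the non-private sample complexity. No convexity or smoothness of $\mathcal F$ is needed.

**The decoy protocol.** We describe how $m$ users teach the analyst $f=f_1$. Another $m$ users do the same for $f_0$, with the labels exchanged. Fix a finite set $\mathcal G$ of densities and a rate $\rho\in(0,1/2]$. Put $\lambda=p\rho$, and let $w_1$ be uniform on $\mathcal G$. For $t=1,\dots,m$:

1. The analyst announces the decoy density $q_t=\sum_g w_t(g)\,g$.
2. If $Y_t=1$, user $t$ posts $Z_t=X_t$ with probability $\rho$. In all other cases she posts a sample $Z_t\sim q_t$.
3. Writing $q_t^g=(1-\lambda)q_t+\lambda g$, the analyst sets $w_{t+1}(g)=w_t(g)\,q_t^g(Z_t)/q_t(Z_t)$.

Given the past, $Z_t$ has density $q_t^f$. Since $\sum_g w_t(g)q_t^g=q_t$, step 3 is Bayes' rule. The decoy density is thus also the analyst's prediction of the next message, which lets us charge privacy loss to prediction error.

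**Lemma 2.** *Let $f$ and the members of $\mathcal G$ be arbitrary densities, and let $g\in\mathcal G$ satisfy $\mathrm{KL}(f\|g)<\infty$. Put*
$$R=\log|\mathcal G|+\sum_{t=1}^m\mathbf E\,\mathrm{KL}(q_t^f\|q_t^g)\ \le\ \log|\mathcal G|+m\lambda\,\mathrm{KL}(f\|g).$$
*Then $\sum_t\mathbf E[\nu_t]\le4R/p^2$, and $\bar q=\frac1m\sum_tq_t$ satisfies $\mathbf E\,\mathrm{KL}(f\|\bar q)\le2R/(m\lambda^2)$.*

Lemma 2 does not require bounded densities. If $f\in\mathcal G$, the total loss is at most $4p^{-2}\log|\mathcal G|$ for every $m$. This includes separable classes, for which publishing features gives each user infinite loss.

Because log-odds are unbounded, one might suspect that the lower bound in Theorem 3 only reflects a few extreme losses. The next result replaces the loss by a quantity that never exceeds $\log2$.

**Proposition 1.** *For sequential protocols, Theorem 3 remains true with $I(Y_i;Z)$ in place of $\mathbf E[\nu_i]$ and $\kappa/(20(1+B)^2)$ in place of $0.4$.*

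## 5 Examples

We take $p=1/2$ in both examples.

**Smooth classification.** Fix $d$ and $\beta\in(0,1]$. Let $\mathcal F$ consist of the densities on $[0,1]^d$ with values in $[1/2,2]$ that satisfy $|f(x)-f(x')|\le|x-x'|^\beta$.

**Corollary 1.** *For small $\alpha$ and every $\epsilon>0$, the number of users needed to output, with probability $0.9$, a classifier of excess risk at most $\alpha$, at expected privacy loss at most $\epsilon$ per user, is*
$$\Theta\big(\alpha^{-d/\beta}(\alpha^{-2}+\epsilon^{-1})\big).$$

Label flipping cannot reach small $\epsilon$ with any number of users. Local DP with parameter $\sqrt\epsilon$ does reach it, but its minimax rate in Hölder models calls for order $\alpha^{-2-2d/\beta}/\epsilon$ users [3].

**Auditing the Jeffreys divergence.** The estimators in [9] assume access to noiseless data. Theorem 2 tells us how much privacy an audit must consume without such access. Let $P_{0,a}=N(a,I)$ and $P_{1,b}=N(b,I)$, with $a,b\in\{\pm d^{-1/2}\}^d$.

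**Corollary 2.** *At error probability $1/3$, deciding whether the label is independent of the features has privacy cost $O(1)$. For large $d$ and small $\alpha$, estimating $J$ within $\pm\alpha$ has privacy cost $\Theta(\min\{d,\alpha^{-2}\})$.*

## A Proofs for Section 2

We use two standard facts throughout. The first is the variational formula
$$I(\theta;Z\mid W)=\min_U\mathbf E\,\mathrm{KL}\big(\mathrm{law}(Z\mid\theta,W)\,\big\|\,U_W\big),\tag{2}$$
where $U_W$ is a law that depends only on $W$. The second is Fano's inequality. If $\theta$ is uniform on $k\ge2$ values and can be recovered from $Z$ with probability at least $0.9$, then
$$I(\theta;Z)\ge0.9\log k-0.33\ge0.4\log k.\tag{3}$$

**Proof of Lemma 1.** Fix $P_0,P_1$ and condition on $\mathbf Y=\mathbf y$. The users' private states, meaning their features and coins, are independent. Observing a message conditions only the state of its sender. By induction, the states remain independent given any prefix of the transcript, and the conditional law of state $i$ depends on $\mathbf y$ only through $y_i$.

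So when user $i$ is selected, her message has a conditional law $K^{y_i}$ that does not depend on the other labels. Take its density relative to $(K^0+K^1)/2$, and let $r_i(z,y_i)$ be the product of these densities over her messages in $z$. Then $M_{\mathbf y}$ has density $\prod_ir_i(z,y_i)$ relative to a measure that does not depend on $\mathbf y$.

The labels are independent, so Bayes' rule gives
$$\nu_i=\log\frac{r_i(Z,Y_i)}{r_i(Z,1-Y_i)}.\tag{4}$$
The sum of (4) over users with $Y_i=1$ is the log-likelihood ratio of $M_{\mathbf Y}$ to $M_{0\cdots0}$ at $Z$. The sum over the other users is that of $M_{\mathbf Y}$ to $M_{1\cdots1}$. Log-likelihood ratios have integrable negative parts, so we may take expectations. ∎

In a sequential protocol, a user's label is independent of the prefix that selects her. By (4), her expected loss given that prefix is
$$p\,\mathrm{KL}(K^1\|K^0)+(1-p)\,\mathrm{KL}(K^0\|K^1).\tag{5}$$

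**Proof of Theorem 1.** The law $M_{0\cdots0}$ is a function of $P_0$. By (2),
$$\mathbf E\,\mathrm{KL}(M_{\mathbf Y}\|M_{0\cdots0})\ge I(P_1;Z\mid P_0,\mathbf Y)=I(P_1;Z,\mathbf Y\mid P_0).$$
The equality holds because $\mathbf Y$ is independent of $(P_0,P_1)$. Add the symmetric inequality and apply Lemma 1. ∎

## B Proof of Theorem 2

**Part (a).** Alice and Bob draw $\mathbf Y$ with public coins. Alice simulates the users with label 0 by sampling from $P_{0,a}$, and Bob simulates the others. This two-party protocol has the same error, and its transcript is $(Z,\mathbf Y)$. By Theorem 1, its information cost under every prior is at most $\max_{a,b}\mathcal L$. ∎

**Reference laws.** For (b) and (c), fix a two-party protocol $\pi$ with error at most $\delta$. View it as a finite tree with public-coin nodes and binary nodes owned by the players. A player's strategy specifies transition probabilities at that player's nodes. Let $\Pi_{ab}$ be the law of the leaf on input $(a,b)$. Let $I_\pi$ and $I_\pi^{\rm ext}$ be the two information costs, maximized over priors.

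For every $\eta>0$, there are laws $U_a$, $V_b$ and $Q$ with full support on the leaves such that, for all $(a,b)$,
$$\mathrm{KL}(\Pi_{ab}\|U_a)+\mathrm{KL}(\Pi_{ab}\|V_b)\le I_\pi+\eta,\qquad\mathrm{KL}(\Pi_{ab}\|Q)\le I^{\rm ext}_\pi+\eta.\tag{6}$$
This is the usual redundancy–capacity argument. The $\mu$-average of either left side is linear in $\mu$, and is convex and continuous in the reference laws. By (2), its infimum over those laws is the information cost under $\mu$. The set of priors is compact, so Sion's minimax theorem gives (6).

**Part (b).** We elect two users to play Alice and Bob. A user elected for the wrong role follows her own side's prediction of that role. The evidence about an elected user's label is then the error of this prediction, which (6) controls.

*Private guesses.* Put $\xi=\kappa\gamma/(7\log2s)$. For each $c\in\mathcal A$, choose a set $S_c$ as in Definition 3 with ratio $\xi/s$. A user with label 0 privately forms the guess $c$ with probability $\tau\,\mathbb I\{X\in S_c\}/P_{0,c}(S_c)$, and otherwise has no guess. Users with label 1 form guesses in $\mathcal B$ in the same way. We take $\tau\le1/4$ small enough that each user's probabilities sum to at most one. Under either label, a user makes the correct guess with probability $\tau$ and a wrong guess with probability at most $\xi\tau$.

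*Election.* To elect Alice's delegate, fresh users either pass or volunteer, in turn, until one volunteers. A user with label 0 volunteers if she has a guess. A user with label 1 who has a guess volunteers with probability $\xi$. Everyone else passes. The volunteering probabilities under the two labels satisfy
$$\tau\le v_0\le2\tau,\qquad\xi\tau\le v_1\le2\xi\tau.$$
We abort if nobody in a fixed pool volunteers, and make the pool large enough that this has probability at most $\xi$. Bob's delegate is elected symmetrically from a second pool.

*Play.* We index $s$ strategies for Alice's nodes by $\mathcal A\sqcup\mathcal B$. Strategy $c\in\mathcal A$ is Alice's strategy on input $c$. Strategy $c\in\mathcal B$ follows the conditional transition probabilities of $V_c$. With probability $1-\xi$, Alice's delegate privately chooses the strategy indexed by her guess. Otherwise she chooses uniformly among all $s$ strategies. Bob's delegate acts symmetrically, using the laws $U_c$. The two delegates then traverse the tree of $\pi$.

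*Error.* Fix the true pair $(a,b)$. Let $G$ be the event that both delegates are elected, that their labels are 0 and 1 respectively, and that they choose strategies $a$ and $b$ respectively. For each delegate, these three requirements fail in turn with probability at most $\xi$, $2\xi/\kappa$ and $2\xi$. Hence $\mathbf P(G^c)\le7\xi/\kappa\le\gamma$. Given $G$, the leaf $z$ has law $\Pi_{ab}$. The error is therefore at most $\delta+\gamma$.

*Loss of users who pass.* By (4), each such user has $|\nu_i|\le-\log(1-2\tau)\le4\tau$. An election has at most $1/(\kappa\tau)$ passes in expectation. Over both elections, these users contribute at most $8/\kappa$.

*Loss of the delegates.* Consider Alice's delegate, with label $Y$. Let $\sigma_c(z)$ be the product of the probabilities that strategy $c$ gives to the moves at Alice's nodes on the path to $z$. Let $w_y(c)$ be the probability that a volunteer with label $y$ chooses $c$, and put $W_y=\sum_cw_y(c)\sigma_c$. By (4), her loss is
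$$\log\frac{v_Y}{v_{1-Y}}+\log\frac{W_Y(z)}{W_{1-Y}(z)},$$
where the second term is absent after an abort.

The first term is at most $\log(2/\xi)$. The second is always at most $\log(s/\xi)$, since every $w_y(c)\ge\xi/s$. Moreover $w_1(b)\ge1-2\xi\ge1/2$, so on $G$ the second term is at most
$$\log\frac{W_0(z)}{\sigma_a(z)}+\log\frac{\sigma_a(z)}{\sigma_b(z)}+\log2.$$
Replacing Alice's strategy by another still gives a probability law on the leaves. Thus $\mathbf E_{\Pi_{ab}}[W_0/\sigma_a]\le1$, and the first logarithm has nonpositive mean by Jensen's inequality. The mean of the second logarithm is the contribution of Alice's nodes to the chain rule for $\mathrm{KL}(\Pi_{ab}\|V_b)$. The other nodes contribute nonnegative amounts. Her expected loss is therefore at most
$$\mathrm{KL}(\Pi_{ab}\|V_b)+\log\frac4\xi+\frac{7\xi}{\kappa}\log\frac s\xi
\ \le\ \mathrm{KL}(\Pi_{ab}\|V_b)+\log\frac{\log2s}{\gamma}+O(1/\kappa).$$
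The same bound holds for Bob's delegate with $U_a$ in place of $V_b$. Add the contributions, apply (6), and take the infimum over $\pi$. ∎

**Part (c).** By continuity, we may assume that $Q$ has rational transition probabilities and that the players' transition probabilities lie in $(0,1)$. This adds at most $\eta$ to the second bound in (6) and at most $\gamma/2$ to the error. Public-coin nodes are executed directly. We show how to execute one of Alice's nodes; Bob's are symmetric.

Suppose Alice sends 1 with probability $\theta_a$, and $Q$ gives this move probability $q$. Choose a large integer $k$ such that $kq$ is an integer, and put
$$h_a(x)=x\,\frac{\theta_a}{q}+(1-x)\,\frac{1-\theta_a}{1-q}.$$
Run a walk on $\{0,1/k,\dots,1\}$ that starts at $q$ and stops at $0$ or $1$. From $x$, it moves to $x\pm1/k$ with probability
$$\frac{h_a(x\pm1/k)}{2h_a(x)}=\frac{1\pm u_a(x)}2.$$
Since $h_a$ is affine and positive on $[0,1]$, these probabilities sum to one, and $u_a(x)=O(1/k)$ uniformly.

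We have $h_a(q)=1$. So a path ending at $e\in\{0,1\}$ has $h_a(e)$ times its probability under the symmetric walk. The symmetric walk ends at 1 with probability $q$ and at 0 otherwise. Hence our walk ends at 1 with probability $\theta_a$ and at 0 otherwise, and we use its endpoint as Alice's message.

The divergence between the two path laws is $\mathrm{KL}(\mathrm{Ber}(\theta_a)\|\mathrm{Ber}(q))$. The chain rule and Pinsker's inequality give
$$\mathbf E\sum_{\text{steps}}u_a(x)^2/2\le\mathrm{KL}(\mathrm{Ber}(\theta_a)\|\mathrm{Ber}(q)).\tag{7}$$

Each step is made by a fresh user. By linear independence, the map $\chi\mapsto(\int\chi\,dP_{0,a})_a$ from bounded functions to $\mathbb R^{\mathcal A}$ is onto. So there are bounded functions $\chi_c$ with $\int\chi_c\,dP_{0,a}=\mathbb I\{c=a\}$. A user with label 1 posts a fair sign. A user with label 0 posts a sign with conditional mean
$$\frac1{1-p}\sum_{c\in\mathcal A}u_c(x)\chi_c(X).$$
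This mean is uniformly $O(1/k)$. For large $k$, the randomizer is therefore well defined and $\gamma$-locally differentially private.

The sign has mean $u_a(x)$ overall, as the walk requires. Given label 0, it has mean $v=u_a(x)/(1-p)$. Both divergences in (5) equal $(1+o(1))v^2/2$ as $k\to\infty$. Summing (7) over the visited nodes and using the chain rule, we get
$$\mathcal L\le(1+o(1))\,\kappa^{-2}\,\mathrm{KL}(\Pi_{ab}\|Q).$$

Finally, stop after a fixed number of users, large enough that the simulation finishes with probability at least $1-\gamma/2$ on every input. This only removes nonnegative terms of the form (5). Let $k\to\infty$ and $\eta\to0$, and take the infimum over $\pi$. ∎

## C Proofs for Section 4

**Proof of Lemma 2.** The bound on $R$ follows from convexity of KL. All weights stay positive, so $f\ll g\ll q_t$. The weight updates telescope:
$$\sum_t\log\frac{q_t^g(Z_t)}{q_t(Z_t)}=\log\frac{w_{m+1}(g)}{w_1(g)}\le\log|\mathcal G|.$$
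Given the past, term $t$ has mean $\mathrm{KL}(q_t^f\|q_t)-\mathrm{KL}(q_t^f\|q_t^g)$. Therefore
$$\sum_t\mathbf E\,\mathrm{KL}(q_t^f\|q_t)\le R.\tag{8}$$

Let $\Phi(x)=(1+x)\log(1+x)-x$. The ratio $\Phi(x)/x^2=\int_0^1\frac{1-u}{1+ux}\,du$ is decreasing, with value $1$ at $x=-1$ and $1/2$ at $x=0$. It follows that
$$\Phi(x)\le2c^{-2}\Phi(cx)\qquad\text{for }x\ge-1,\ 0<c\le1.\tag{9}$$
Comparing second derivatives also gives $x-\log(1+x)\le2\Phi(x)$ for $x\ge-1/2$.

Put $\Delta=f/q_t-1$. The message of user $t$ has density $q_t$ under label 0 and density $q_t(1+\rho\Delta)$ under label 1. The two divergences in (5) are
$$\int q_t\,\Phi(\rho\Delta)\qquad\text{and}\qquad\int q_t\big(\rho\Delta-\log(1+\rho\Delta)\big).$$
Since $\rho\Delta\ge-1/2$, each is at most $2\int q_t\Phi(\rho\Delta)$. By (9), this is at most
$$4p^{-2}\int q_t\,\Phi(\lambda\Delta)=4p^{-2}\,\mathrm{KL}(q_t^f\|q_t).$$
Similarly, $\mathrm{KL}(f\|q_t)=\int q_t\Phi(\Delta)\le2\lambda^{-2}\,\mathrm{KL}(q_t^f\|q_t)$. Both claims now follow from (8) and convexity of KL. ∎

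**Proof of Theorem 3.** For densities with values in $[1/B,B]$, we have
$$\mathrm{KL}(f\|g)\le\int(f-g)^2/g\le B\|f-g\|^2.\tag{10}$$

*Lower bound.* Fix $f_0$, and draw $f_1$ uniformly from a finite subset of $\mathcal F$ whose pairwise distances exceed $2\alpha$. An $\alpha$-accurate protocol identifies $f_1$ with probability at least $0.9$. By Theorem 1 and (3), its worst-case total loss is at least $0.4H(2\alpha)$. This gives $n\epsilon\ge0.4H(2\alpha)$. The bound $n(\alpha,\epsilon)\ge n_0(\alpha)$ is immediate.

*The net.* Put $r=\alpha/5$ and $N=n_0(r/2)$, which we may assume is finite. Take any $k\ge2$ densities in $\mathcal F$ with pairwise distances above $r$, all within distance $\ell$ of one of them. If $f_1$ is uniform on these densities, then $N$ raw examples identify it with probability at least $0.9$. By (2), (3) and (10),
$$0.4\log k\le NB\ell^2.\tag{11}$$
All distances are at most $B$, so $H(r)$ is finite.

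Let $\mathcal G$ be a packing that attains $H(r)$. By maximality, some $g_1\in\mathcal G$ is within $r$ of $f=f_1$. If $|\mathcal G|=1$, no messages are needed. Otherwise, list $\mathcal G$ as $g_1,g_2,\dots$ in increasing order of $\ell_k=\|g_k-g_1\|$, and set
$$T=\min\{500B^2N,\ 200BH(r)/r^2\}.$$
Then
$$T\ell_k^2/(40B)\ge5\log k\qquad\text{for all }k\ge2.\tag{12}$$
For the first value in the minimum, this is (11). For the second, it follows from $\ell_k>r$ and $\log k\le H(r)$.

Run the decoy protocol with $m=\lfloor n/2\rfloor$, $\lambda=\sqrt{T/m}$ and $\rho=\lambda/p$. If $n\ge CN$ and $C$ is large enough, then $\rho\le1/2$.

*Privacy.* By (10), $\mathrm{KL}(q_t^f\|q_t^{g_1})\le B\lambda^2r^2$. So Lemma 2 applies with
$$R\le H(r)+BTr^2\le(1+200B^2)H(r),$$
which gives the bound on the total loss. The likelihood ratio $1+\rho\Delta$ lies in $[1-\rho,\,1+\rho B^2]$. By (4), $|\nu_t|\le2\rho B^2\le C\sqrt{N/n}$.

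*Accuracy.* For a bounded function $\varphi$, define
$$\hat P\varphi=\frac1m\sum_{t=1}^m\Big[\int\varphi q_t+\frac1\lambda\Big(\varphi(Z_t)-\int\varphi q_t\Big)\Big].$$
Each summand has conditional mean $\int\varphi f$ given the past. The analyst outputs a minimizer of $\|g\|^2-2\hat Pg$ over $\mathcal G$.

Suppose the output is $g_k$ with $\ell_k\ge4r$, and put $\varphi=g_k-g_1$. Then
$$2\Big(\hat P\varphi-\int\varphi f\Big)\ge\|g_k-f\|^2-\|g_1-f\|^2\ge\ell_k^2-2r\ell_k\ge\ell_k^2/2.$$
The quantity in parentheses is an average of $m$ martingale differences. They are bounded by $D=2B/\lambda$, and their conditional variances are at most $V=B\ell_k^2/\lambda^2$. Freedman's inequality [11] states that such an average is at least $x$ with probability at most $\exp(-mx^2/(2V+2Dx/3))$. At $x=\ell_k^2/4$, this is at most $\exp(-T\ell_k^2/(40B))$, and hence at most $k^{-5}$ by (12).

Since $\sum_{k\ge2}k^{-5}<0.05$, the output is within $5r=\alpha$ of $f_1$ with probability at least $0.95$. A second group of $m$ users learns $f_0$ in the same way.

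Finally, order the users by a public random permutation. Each then has expected loss $\mathcal L/n$, which gives the upper bound on $n(\alpha,\epsilon)$. ∎

**Proof of Proposition 1.** By (1) and convexity, $I(Y_i;Z)\le\mathbf E[\nu_i]$, so the upper bounds carry over. For the lower bound, fix $f_0$ and draw $f_1$ from a $2\alpha$-packing as above. Write $\mathsf h^2(u,v)=\int(\sqrt u-\sqrt v)^2$.

At a given prefix, let $K^0$ be the law of the selected user's message under label 0. Let $K^g$ be its law under label 1 and feature density $g$. Let $g'$ minimize $\mathsf h(K^g,K^0)$ over the packing; it depends only on the prefix. Since $f_1\le B^2g'$, we have $K^{f_1}\le B^2K^{g'}$. Bounding KL by $\chi^2$ and using the triangle inequality gives
$$\mathrm{KL}(K^{f_1}\|K^{g'})\le(1+B)^2\,\mathsf h^2(K^{f_1},K^{g'})\le4(1+B)^2\,\mathsf h^2(K^{f_1},K^0).$$
Since $\mathrm{KL}\ge\mathsf h^2$, the message carries at least $\frac\kappa2\mathsf h^2(K^{f_1},K^0)$ nats about the user's label, given the prefix and $f_1$.

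Now apply (2) with the reference law in which every positive user draws her message from $K^{g'}$. The chain rule gives
$$I(f_1;Z)\le I(f_1;Z\mid\mathbf Y)\le\frac{8(1+B)^2}{\kappa}\sum_iI(Y_i;Z\mid f_1).$$
Inequality (3) completes the proof. ∎

## D Proofs for Section 5

**Proof of Corollary 1.** The classical bounds for this class are $H(\alpha)=O(\alpha^{-d/\beta})$ and $n_0(\alpha)=O(\alpha^{-2-d/\beta})$ [20]. The plug-in classifier has excess risk at most $\frac12(\|\hat f_0-f_0\|_1+\|\hat f_1-f_1\|_1)$. Theorem 3 therefore gives the upper bound.

For the lower bound, we use the standard bump construction [18]. Split the cube into $k=h^{-d}$ cells of side $h$, with corners $x_j$. Fix a nonzero Lipschitz function $\varphi$ that is supported inside the unit cube and has integral zero. Take $f_0=1$ and
$$f_\sigma(x)=1+\sum_j\sigma_jh^\beta\varphi\big((x-x_j)/h\big),\qquad\sigma\in\{\pm1\}^k.$$
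After scaling $\varphi$ by a small constant, all these densities lie in $\mathcal F$. For $k\ge8$, the Varshamov–Gilbert bound gives at least $2^{k/8}$ sign vectors at pairwise Hamming distance at least $k/8$.

On a cell where two sign vectors differ, their Bayes classifiers disagree wherever the bump is nonzero. So the excess risks of any one classifier under two of these vectors sum to at least $h^\beta\|\varphi\|_1/16$. Choose $h\asymp\alpha^{1/\beta}$ so that this exceeds $2\alpha$.

An accurate classifier then identifies a uniformly drawn $\sigma$, and (3) gives $I(\sigma;Z)=\Omega(k)$. By Theorem 1, $I(\sigma;Z)\le n\epsilon$. By (2), (10) and data processing, $I(\sigma;Z)=O(nh^{2\beta})$. These give the two terms of the lower bound. ∎

**Proof of Corollary 2.** We first check that the families are anchored. Let $a\ne a'$ have equal norms. On the unit ball around $ta$, the density ratio of $N(a',I)$ to $N(a,I)$ is
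$$e^{\langle x,a'-a\rangle}\le e^{-t|a-a'|^2/2+|a-a'|},$$
which tends to zero as $t\to\infty$. So all parts of Theorem 2 apply.

The label is independent of the features exactly when $a=b$. With public coins, equality has communication complexity $O(1)$ at error $1/4$. Also $J=|a-b|^2$, which is four times the fraction of coordinates where $a$ and $b$ differ. Alice and Bob can estimate it within $\alpha$, at error $1/4$, by exchanging either all coordinates or $O(\alpha^{-2})$ random ones. Theorem 2(c) gives both upper bounds.

For the lower bound, we use the gap Hamming problem: given $x,y\in\{\pm1\}^k$, distinguish $\langle x,y\rangle\ge\sqrt k$ from $\langle x,y\rangle\le-\sqrt k$. Its information complexity at error $1/3$ is $\Omega(k)$ [14, Theorem 1.3].

Take $k=\min\{d,\lceil\alpha^{-2}\rceil-1\}$ and $t=\lfloor d/k\rfloor\ge d/(2k)$. Form $a$ from $x$, and $b$ from $y$, by repeating each coordinate $t$ times, padding with ones, and dividing by $\sqrt d$. Then
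$$J=\frac{2t}{d}\big(k-\langle x,y\rangle\big).$$
In the two cases, $J$ lies on opposite sides of $2tk/d$, at distance at least $1/\sqrt k>\alpha$. An estimate of $J$ within $\alpha$ therefore solves the gap Hamming problem, and Theorem 2(a) gives $L(1/3)=\Omega(k)$. ∎
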